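# On rational dominating curves and squeezes for the generalized hyperbolic secant distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how tightly the generalized hyperbolic secant densities, with shape ρ and skewness λ, can be enclosed between two rational functions of degree 2n whose coefficients may depend on the parameters. For λ = 0 and the worst ρ > 0, the least enclosed area is $(H+o(1))^n$, where $H=1/9.28902\ldots$ is Halphen's constant. For the worst ρ ≥ 1 and λ ∈ ℝ, it is $\exp(-(\pi+o(1))\sqrt{2n})$. The same rates hold for the excess of the best rejection constant over one. For each ρ < 1, dominating curves of bounded degree have unbounded area as |λ| → ∞. For fixed parameters we find the exact geometric rate, and we show that curves of Stirling type cannot converge faster than geometrically.

## 1. Introduction

The generalized hyperbolic secant (GHS) distribution with parameter ρ > 0 has density

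$$f_\rho(x)=\frac{2^{\rho-2}}{\pi\Gamma(\rho)}\left|\Gamma\Big(\frac{\rho+ix}{2}\Big)\right|^2$$

(Harkness and Harkness, 1968). Exponential tilting gives the NEF-GHS family of Morris (1982), with density and characteristic function

$$f_{\rho,\lambda}(x)=(1+\lambda^2)^{-\rho/2}e^{x\arctan\lambda}f_\rho(x),\qquad \varphi(t)=(\cosh t-i\lambda\sinh t)^{-\rho}.$$

Its mean is ρλ and its variance is $\sigma^2=\rho(1+\lambda^2)$.

Devroye (1993) built rejection algorithms for these laws by placing the density between simple curves. His rejection constants are bounded over ρ ≥ 1 and all λ, and for λ = 0 one of them tends to 1 as ρ → ∞. A point that lands between the curves calls for the complex gamma function, or for a slowly converging substitute. Devroye and Hill (2025) use similar bounds, again derived from Stirling's formula. Loop-free methods have since appeared (Greaves, 2026; Devroye, 2026), but the universal one for log-concave densities also needs values of the density.

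We ask how small the area between the curves can be made, uniformly over the parameters, when the curves are rational functions of degree 2n. Such a curve is evaluated in O(n) arithmetic operations. There are three answers.

(i) Over the entire GHS family, including ρ ↓ 0, the area decreases at the exact rate $(9.28902\ldots)^{-n}$.

(ii) Over Devroye's range ρ ≥ 1, λ ∈ ℝ, it decreases as $\exp(-(\pi+o(1))\sqrt{2n})$. For any ρ < 1, no fixed degree gives a rejection constant that is bounded in λ.

(iii) For a single density, the rate is geometric and does not depend on ρ. For λ = 0 it is $e^{-\pi n}=(23.14\ldots)^{-n}$.

The coefficients of the curves depend on the parameters. We make no claim about the set-up time needed to find them. The lower bounds in (i)–(iii) concern one rational function on the whole line, not arbitrary generators. Theorem 4 treats a class that also contains Devroye's Stirling curve.

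The closest earlier results are about the uniform approximation of one function. The constant in (i) is that of Gonchar and Rakhmanov (1989) for $e^{-w}$ on a half-line. The exponent in (ii) also governs $|x|$ on an interval (Stahl, 1993), and our lower bound borrows an integral from Newman (1964). Baratchart, Stahl and Yattselev (2024) give exact geometric rates for many functions that are analytic on the closed set of approximation. Our densities are not of that kind, because their poles accumulate at infinity. The main task here is to show that no member of the family is harder, at these rates, than its normal or exponential limit, and to do so with one-sided curves. For (i), this rests on an identity involving two chi random variables.

## 2. The rejection method with rational curves

Let $\mathcal R_n$ be the set of real rational functions of degree at most 2n that are integrable on ℝ. Take $l\le f\le h$ with $l,h\in\mathcal R_n$, and any dominating curve $h_0$. The squeeze $l$ may take negative values.

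**Rejection method with rational squeezes**

```
repeat
    generate X with density proportional to h0, and V uniform on [0,1]
    W ← V h0(X)
    if W < l(X) then Accept ← True
    else if W > h(X) then Accept ← False
    else Accept ← [W < f(X)]
until Accept
return X
```

By Wald's identity, the expected number of evaluations of $f$ is at most $\int(h-l)$. If $h_0=h$, the expected number of iterations is $\int h$. We therefore define, with all curves in $\mathcal R_n$,

$$\Delta_n(f)=\inf_{l\le f\le h}\int(h-l),\qquad c_n(f)=\inf_{h\ge f}\int h,\qquad d_n(f)=\inf_r\int|f-r|.$$

These numbers do not change under affine transformations of the random variable. In particular, we may assume λ ≥ 0. Also,

$$d_n\le c_n-1\le\Delta_n .$$

We bound $\Delta_n$ from above and $d_n$ from below, so each rate stated for $\Delta_n$ holds for all three quantities.

The functional equation of Γ gives

$$(\rho^2+x^2)f_{\rho,\lambda}(x)=\rho(\rho+1)(1+\lambda^2)f_{\rho+2,\lambda}(x).$$

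Suppose that $|f_{\rho+2,\lambda}-r|\le\varepsilon$ on ℝ, where $r$ is real and rational of degree at most 2n. Substituting $r\pm\varepsilon$ on the right-hand side shows that

$$\Delta_{n+1}(f_{\rho,\lambda})\le2\pi(\rho+1)(1+\lambda^2)\,\varepsilon. \tag{1}$$

For an operator $A$ on $L^2(0,\infty)$, let $s_n(A)$ be its distance in operator norm to the operators of rank at most $n$. For $k\in L^1(0,\infty)$, let $K[k]$ be the Hankel operator with kernel $k(s+t)$, and write $s_n(k)=s_n(K[k])$. The letters $C,c$ denote positive constants that may change from line to line.

## 3. The GHS distribution

Let $E_n$ be the least uniform error in approximating $e^{-w}$ on $[0,\infty)$ by a real rational function of degree at most $n$. Gonchar and Rakhmanov (1989) proved that

$$E_n^{1/n}\to H=1/9.28902\ldots \tag{2}$$

**Theorem 1.** $\displaystyle\lim_{n\to\infty}\Big(\sup_{\rho>0}\Delta_n(f_\rho)\Big)^{1/n}=H.$

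Thus one degree, of order $\log(1/\varepsilon)$, gives rejection constant $1+\varepsilon$ for every ρ > 0. The lower bound comes from the normal limit. The next two lemmas transfer approximations from that limit back to the family. Put $\gamma(t)=e^{-t^2/2}$.

**Lemma G1.** *Let χ and χ′ be independent chi random variables with ρ and ρ + 1 degrees of freedom. For $s,t\ge0$,*

$$\mathbf E\,\gamma(\chi\sinh s+\chi'\sinh t)=\operatorname{sech}^\rho(s+t)\operatorname{sech}t .$$

**Lemma G2.** *There are numbers $a_n$ with $\limsup a_n^{1/n}\le H$ such that $s_n(\operatorname{sech}^\rho)\le a_n/\sqrt\rho$ for all $n$ and all ρ ≥ 2.*

## 4. The NEF-GHS distribution

Once the skewness is free, geometric convergence is lost.

**Theorem 2.** *As $n\to\infty$,*

$$\sup_{\rho\ge1,\ \lambda\in\mathbb R}\Delta_n(f_{\rho,\lambda})=\exp\big(-(\pi+o(1))\sqrt{2n}\big).$$

*Moreover, for every $n\ge1$,*

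$$\liminf_{\lambda\to\infty}d_n(f_{1,\lambda})\ge(n+1)^{-2}e^{-\pi\sqrt{2n}}, \tag{3}$$

*and for every $n\ge1$ and $0<\rho<1$, we have $c_n(f_{\rho,\lambda})\to\infty$ as $|\lambda|\to\infty$.*

Devroye imposed ρ ≥ 1 to obtain a log-concave bound. For rational curves, that restriction is necessary as well as sufficient. The upper bound uses two lemmas.

**Lemma N1.** *For ρ ≥ 1, the NEF-GHS density $p$, standardized to mean 0 and variance 1, satisfies $p(y)\le Ce^{-c|y|}$ with absolute constants.*

**Lemma N2.** *Uniformly over λ and $1\le\rho\le n^{3/4}$, we have $s_n(\varphi')\le\exp(-(\pi-o(1))\sqrt{2n})$.*

## 5. Fixed parameters

A ring domain has *modulus* $m$ if it is conformally equivalent to $1<|\zeta|<e^m$. Put

$$\delta=\pi/2-\arctan|\lambda|,$$

and let $m(\lambda)$ be the modulus of the plane slit along $[0,1]$ and along the ray $e^{2i\delta}[1,\infty)$.

**Theorem 3.** *For fixed ρ > 0 and λ ∈ ℝ, we have $\Delta_n(f_{\rho,\lambda})^{1/n}\to e^{-m(\lambda)}$. Furthermore, $m(0)=\pi$.*

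Hence the limit and the supremum in Theorem 1 cannot be interchanged.

Devroye's curve is a multiple of

$$(1+x^2/\rho^2)^{(\rho-1)/2}\exp\big(x\arctan\lambda-x\arctan(x/\rho)\big).$$

It is not rational, but the second derivative of its logarithm is. The same is true, with degree O(n), if Γ is replaced by $n$ terms of Stirling's series or of the formulas of Lanczos (1964) and Spouge (1994). Such curves also meet a geometric barrier.

**Theorem 4.** *Fix ρ > 0 and λ ∈ ℝ. There is a constant $C$ such that, for all $n\ge1$, every smooth $h>0$ on ℝ for which $(\log h)''$ is rational of degree at most $n$ satisfies $\int|h-f_{\rho,\lambda}|\ge e^{-Cn}$.*

We do not determine the best $C$.

## 6. Kernels of low rank

A kernel has *rank at most $n$* if it is a sum of $n$ products $a(s)b(t)$. An *exponential polynomial of order at most $n$* is a solution of a homogeneous linear differential equation of order $n$ with constant coefficients. For such a function $k$, the kernel $k(s+t)$ has rank at most $n$. We use two classical theorems.

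**(A)** For $k\in L^1(0,\infty)$ and $n\ge0$, there is a unique integrable exponential polynomial $k_n$ of order at most $n$ with $\|K[k-k_n]\|=s_n(k)$. This is the theorem of Adamjan, Arov and Krein (1971) for compact operators, combined with Kronecker's theorem (Peller, 2003, Chapters 1 and 4).

**(B)** Let the continua $E,F$ be the complementary components, on the sphere, of a ring of modulus $m<\infty$. Let $Z_n$ be the infimum of $\max_E|R|/\min_F|R|$ over rational functions $R$ of degree at most $n$. Then $Z_n\ge e^{-mn}$ and $Z_n^{1/n}\to e^{-m}$ (Gonchar, 1969).

The following lemmas are convenient forms of known arguments. For K1, see Glover, Curtain and Partington (1988); Magnus (1994) applies Hankel operators to (2). For K3, see Erokhin (1968) and Beckermann and Townsend (2017). Lemma K4 uses the maximal volume principle of Goreinov and Tyrtyshnikov (2001).

**Lemma K1.** *Let $q$ be real, continuous and integrable, and suppose that $k(t)=\int e^{itx}q(x)\,dx$ is integrable. There is a bounded real rational function $r$ of degree at most 2n with*

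$$\sup_{\mathbb R}|q-r|\le3\sum_{j\ge n}(j+1)s_j(k).$$

*If $q$ is even, $r$ can be taken even.*

**Lemma K2.** *If $r\in\mathcal R_n$ and $\int|f-r|\le\varepsilon$, then on $[0,\infty)$ the characteristic function of $f$ is within ε of an exponential polynomial of order at most $n$.*

**Lemma K3.** *Let $E$ be a closed segment in a simply connected domain $D\ne\mathbb C$, and let $m'>0$ be less than the modulus of $D\setminus E$. There are a compact set $S\subset D$ and a constant $C$ with the following property. If $g(u,t)$ is continuous, and analytic in $u\in D$, then for each $n\ge0$ some kernel $g_n$ of rank at most $n$ satisfies*

$$|g(u,t)-g_n(u,t)|\le Ce^{-m'n}\max_{z\in S}|g(z,t)|\qquad(u\in E).$$

**Lemma K4.** *Let $E,F$ be disjoint closed segments. If $1/(x-y)$ is within ε of a kernel of rank at most $n$ on $E\times F$, then there are $x_j\in E$ and $y_j\in F$ such that*

$$\frac1{|x-y|}\prod_{j=1}^n\frac{|x-x_j|\,|y-y_j|}{|x-y_j|\,|y-x_j|}\le(n+1)^2\varepsilon\qquad(x\in E,\ y\in F).$$

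## 7. Proofs

Throughout, λ ≥ 0. With $\omega=e^{-2i\delta}$, the characteristic function can be written as

$$\varphi(t)=\Big(\frac{i\sin\delta}{\sinh(t+i\delta)}\Big)^{\rho}=(1-\omega)^\rho e^{-\rho t}(1-\omega e^{-2t})^{-\rho}. \tag{4}$$

We often bound the norm of an operator by the $L^2$ norm of its kernel.

### Proof of Lemma K1

We may assume that the series converges. Take $k_j$ from (A), and put $e_j=k_{j+1}-k_j$. The operator $K[e_j]$ has rank at most $2j+1$ and norm at most $2s_j(k)$. Its singular value expansion is $e_j(s+t)=\sum_i\tau_i\xi_i(s)\eta_i(t)$, where the $\xi_i,\eta_i$ are continuous and have unit norm. Setting $s=t$ and using the Cauchy–Schwarz inequality gives

$$\int_0^\infty|e_j|\le2\sum_i\tau_i\le4(2j+1)s_j(k).$$

So $k_j$ converges in $L^1(0,\infty)$. The limit is $k$, because $K[k_j]\to K[k]$. Define

$$r(x)=\frac1\pi\Re\int_0^\infty e^{-itx}k_n(t)\,dt .$$

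This is a bounded real rational function of degree at most 2n. With $k$ in place of $k_n$, the same formula gives $q$. The bound follows since $8/\pi<3$. If $q$ is even, then $k$ is real. By uniqueness $k_n$ is real too, and $r$ is even. ∎

### Proof of Lemma K2

The function $r$ has no real poles, and has at most $n$ poles in the upper half-plane, counted with multiplicity. By the residue theorem, $\int e^{itx}r(x)\,dx$ is an exponential polynomial of order at most $n$ for $t\ge0$. ∎

### Proof of Lemma K3

Let $S$ be a level curve of the conformal map of $D\setminus E$ onto an annulus, chosen so that the ring between $E$ and $S$ has modulus greater than $m'$. By (B), some $R=P/Q$ of degree at most $n$ has $\max_E|R|/\min_S|R|\le Ce^{-m'n}$. Put

$$g_n(u,t)=\frac1{2\pi i}\oint_S\Big(1-\frac{R(u)}{R(z)}\Big)\frac{g(z,t)}{z-u}\,dz .$$

Then $Q(u)g_n(u,t)$ is a polynomial in $u$ of degree less than $n$, so $g_n$ has rank at most $n$. Cauchy's formula gives the error bound. ∎

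### Proof of Lemma K4

Let $D_j>0$ be the largest absolute value of a $j\times j$ determinant with entries $1/(x_a-y_b)$, where $x_a\in E$ and $y_b\in F$. Let $M$ attain $D_{n+1}$. By Cramer's rule, the entries of $M^{-1}$ are at most $D_n/D_{n+1}$ in absolute value. By assumption, some singular matrix $M'$ differs from $M$ by at most ε in each entry. Therefore

$$1\le\|M^{-1}(M-M')\|\le(n+1)^2\varepsilon D_n/D_{n+1}.$$

Now take points that attain $D_n$, and adjoin $x$ and $y$. By Cauchy's determinant formula, this multiplies the absolute value of the determinant by the left-hand side in the lemma. That factor is at most $D_{n+1}/D_n$. ∎

### Proof of Lemma N1

We have $(\log f_{\rho,\lambda})''(x)=-\frac12\Re\psi'((\rho+ix)/2)$, where ψ′ is the trigamma function. The harmonic function $\Re\psi'$ is bounded on $\Re z\ge1/2$. By the reflection formula, it equals $\pi^2/(2\cosh^2\pi y)$ at $z=1/2+iy$. It is therefore positive throughout that half-plane, and $p$ is log-concave.

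Let $y_0$ be the mode and $M=p(y_0)$. For log-concave densities with mean 0 and variance 1, it is standard that

$$p(y)\le Me^{1-M|y-y_0|},\qquad 12^{-1/2}\le M\le1,\qquad |y_0|\le\sqrt3$$

(see Devroye and Hill, 2025, proof of Lemma 2, and the references there). ∎

### Proof of Lemma G1

Multiplying the density of χ by $\exp(-x^2\sinh^2s/2)$ gives $\cosh^{-\rho}s$ times the density of $\chi/\cosh s$. The expectation therefore equals

$$\cosh^{-\rho}s\,\cosh^{-\rho-1}t\;\mathbf E\exp(-\chi\chi'\tanh s\tanh t).$$

The duplication formula gives $\mathbf E(\chi\chi')^j=\Gamma(\rho+j)/\Gamma(\rho)$. So χχ′ is gamma(ρ), a fact that goes back to Wilks (1932). The last expectation is thus $(1+\tanh s\tanh t)^{-\rho}$, and the addition formula for cosh completes the proof. ∎

### Proof of Lemma G2

Up to a reflection, $K[\gamma]$ is the block, from $L^2(-\infty,0)$ to $L^2(0,\infty)$, of the Fourier multiplier $\sqrt{2\pi}e^{-x^2/2}$. Replace $e^{-x^2/2}$ by $r(x^2/2)$, where $r$ attains $E_n$. This function is bounded and has at most $n$ poles in each half-plane, so its block has rank at most $n$. Hence

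$$s_n(\gamma)\le\sqrt{2\pi}\,E_n. \tag{5}$$

Let $G$ be the operator with kernel $(1+\beta)\gamma(\alpha+\beta)$, for $\alpha,\beta>0$. Splitting the kernel at $\beta=n$ gives

$$s_n(G)\le(1+n)\sqrt{2\pi}\,E_n+Ce^{-n^2/4}.$$

Define

$$A\xi(s)=\mathbf E\,\xi(\chi\sinh s),\qquad B\xi(t)=\mathbf E\,\frac{\cosh t}{1+\chi'\sinh t}\,\xi(\chi'\sinh t).$$

By Lemma G1 and Fubini's theorem, $K[\operatorname{sech}^\rho]=AGB^*$.

For $a>0$, we have $\int_0^\infty|\xi(a\sinh s)|^2ds\le\|\xi\|^2/a$. Since $\cosh t\le1+\sinh t$, the fraction in $B$ is at most $\max(1,1/\chi')$. Minkowski's inequality now yields

$$\|A\|\le\mathbf E\chi^{-1/2},\qquad\|B\|\le\mathbf E\chi'^{-1/2}+\mathbf E\chi'^{-3/2}.$$

Since $\mathbf E\chi^{-a}=2^{-a/2}\Gamma((\rho-a)/2)/\Gamma(\rho/2)$, both norms are at most $C\rho^{-1/4}$ for ρ ≥ 2. Take $a_n=C^2s_n(G)$ and use (2). ∎

### Proof of Theorem 1

*Upper bound.* Put $b_n=3\sum_{j\ge n}(j+1)a_j$, so that $\limsup b_n^{1/n}\le H$. By Lemmas K1 and G2, for ρ ≥ 2 the density $f_\rho$ is uniformly within $b_n/\sqrt\rho$ of a rational function of degree at most 2n. For ρ < 2, inequality (1) then gives $\Delta_{n+1}(f_\rho)\le6\pi b_n$.

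For ρ ≥ 2, the standardized density $p$ satisfies $|p-r|\le b_n$, with $r$ of degree at most 2n. Fix an integer $k\ge1$, and put

$$Y=e^{2n/k},\qquad w(y)=\frac1{1+(y/Y)^{2k}}.$$

By Lemma N1, $y^{2k}p(y)\le C_k$. Hence $|p/w-r|\le\varepsilon$, where $\varepsilon=b_n+C_ke^{-4n}$. The curves $(r\pm\varepsilon)w$ belong to $\mathcal R_{n+k}$ and enclose $p$. The area between them is at most $8\varepsilon Y$. As $e^{-4}<H$, the upper limit in the theorem is at most $He^{2/k}$. Let $k\to\infty$.

*Lower bound.* Apply Lemma K1 to the standard normal density $p_\infty$. The approximant is even, so it has degree at most $n$ in $x^2$. Together with (5), this shows that

$$E_n\le C\sum_{j\ge n}(j+1)s_j(\gamma)\le Cn^2s_n(\gamma)+C\sum_{j\ge2n}(j+1)E_j .$$

By (2), the last sum is $o(E_n)$. Thus $\liminf s_n(\gamma)^{1/n}\ge H$. Using Lemma K2 on the square $[0,n]^2$, and the zero kernel outside it, we also obtain

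$$s_n(\gamma)\le n\,d_n(p_\infty)+Ce^{-n^2/4}.$$

Hence $\liminf d_n(p_\infty)^{1/n}\ge H$.

As ρ → ∞, $\operatorname{sech}^\rho(t/\sqrt\rho)$ tends to $\gamma(t)$ and is dominated by $1/(1+t^2/2)$. By Fourier inversion and Scheffé's lemma, the standardized densities tend to $p_\infty$ in $L^1$. Therefore $\sup_\rho d_n(f_\rho)\ge d_n(p_\infty)$. ∎

### Proof of Lemma N2

We have $|\sinh w|^2=\sinh^2\Re w+\sin^2\Im w$, so $|\sinh w|\ge|w|/4$ when $|\Im w|\le3\pi/4$. Also, $|\coth w|\le1+1/|\sinh w|$. By (4), every analytic continuation of φ′ satisfies

$$|\varphi'(w-i\delta)|\le\rho\Big(\frac{4\delta}{|w|}\Big)^\rho\Big(1+\frac4{|w|}\Big)\qquad(w\ne0,\ |\Im w|\le3\pi/4). \tag{6}$$

Fix $0<\kappa<\pi^2$. For $0<d<\pi$ and Λ > 0, let $D_0$ be the set of points at distance less than $d$ from $[0,\Lambda]$. The modulus of a ring is 2π divided by the least Dirichlet integral of a function with boundary values 0 and 1. The distance to $[0,\Lambda]$, divided by $d$, has Dirichlet integral $2\Lambda/d+\pi$ on $D_0$. We can therefore fix $d$ and Λ so that $D_0\setminus[0,\Lambda]$ has modulus greater than κ/Λ.

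The exponential map is injective on $D_0$. So $D\setminus[1,e^\Lambda]$ has the same modulus, where $D=\exp D_0$. The closure of $D$ is compact and avoids $(-\infty,0]$. Hence, for some $b\in(0,1)$,

$$|z|\le1/b,\qquad|z+t|\ge2b(1+t)\qquad(z\in D,\ t\ge0).$$

Constants below depend only on κ. Let $L\ge1$. We approximate $\varphi'(s+t)$ in $L^2$, for all $t>0$, on three ranges of $s$. The rank assigned to successive scales decreases linearly, as in the tapered approximations of Trefethen, Nakatsukasa and Weideman (2021).

*Case 1: $4\delta/b\le s\le b$.* Cover this range, if it is not empty, by the blocks $[a,ae^\Lambda]$ with $a=(4\delta/b)e^{j\Lambda}\le b$, $j=0,1,\ldots$ For $z\in D$, the point $w=az+t+i\delta$ has $|\Im w|\le5/4$ and $|w|\ge b(a+t)\ge4\delta$. So $\varphi'(az+t)$ is analytic on $D$. Since ρ ≥ 1, (6) gives

$$|\varphi'(az+t)|\le\frac{C\rho e^{-j\Lambda}}{a+t}.$$

The $L^2$ norm of $1/(a+t)$ over the block is at most $e^{\Lambda/2}$. Apply Lemma K3 with $m'=\kappa/\Lambda$ and rank $\lceil(L-j\Lambda)_+\Lambda/\kappa\rceil$. The error on the block is at most $C\rho\min(e^{-L},e^{-j\Lambda})$. Summed over $j$, the rank is at most $L^2/(2\kappa)+CL$, and the error is at most $C\rho Le^{-L}$.

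*Case 2: $s\le4\delta/b$.* Put $s=\delta z$, and use the rectangle $-1/2<\Re z<5/b$, $|\Im z|<1/2$. There $w=\delta z+t+i\delta$ satisfies $0<\Im w<3\pi/4$ and $|w|\ge(\delta+t)/4$. By (6), $|\varphi'(\delta z+t)|\le C^\rho/(\delta+t)$. The $L^2$ norm of $1/(\delta+t)$ over this range is $2/\sqrt b$. Lemma K3 gives error $e^{-L}$ with rank at most $C(L+\rho)$.

*Case 3: $s\ge b$.* Put $u=e^{-2s}\in[0,e^{-2b}]$. By (4), $\varphi'(s+t)$ is $e^{-\rho(s+t)}$ times a function that is analytic in $|u|<e^{-b}$ and bounded there by $C^\rho$. Again, rank $C(L+\rho)$ suffices for error $e^{-L}$.

In total, rank $L^2/(2\kappa)+C(L+\rho)$ gives error at most $C\rho Le^{-L}$. Take $L=\sqrt{2\kappa'n}$ with $\kappa'<\kappa$. For large $n$ and all $\rho\le n^{3/4}$, the rank is at most $n$. Finally, κ′ can be taken arbitrarily close to $\pi^2$. ∎

### Proof of Theorem 2

We prove the upper bound in two cases, and then the two lower bounds.

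*Case 1: $1\le\rho\le n^{3/4}$.* The Fourier transform of $xf_{\rho,\lambda}(x)$ is $-i\varphi'$, and Lemma N2 applies to every index $j\ge n$. Let $p(y)=\sigma f_{\rho,\lambda}(\sigma y)$. Lemma K1 provides a bounded $r$ of degree at most 2n with

$$|yp(y)-r(y)|\le\varepsilon=\exp\big(-(\pi-o(1))\sqrt{2n}\big),$$

where ε does not depend on the parameters. Increasing ε if necessary, we may assume $\varepsilon=2^{-J}$ for an integer $J=O(\sqrt n)$. The mean of $p$ lies in $[0,\sqrt\rho]$, so Lemma N1 gives $(1+y^2)p(y)\le Cn$. Define

$$w(y)=\frac{y^2}{(y^2+\varepsilon^2)(1+\varepsilon^2y^2)},\qquad S(y)=\sum_{j=-J}^J\frac{2^j}{y^2+4^j}.$$

We have

$$1-w\le\frac{\varepsilon^2}{y^2+\varepsilon^2}+\frac{\varepsilon^2y^2}{1+\varepsilon^2y^2}.$$

Comparison with the terms $j=\pm J$ shows that $p(1-w)\le Cn\varepsilon S$.

Also, $w/|y|\le4S$. To see this, use the term $j=-J$ if $|y|\le\varepsilon$, the term $j=J$ if $|y|\ge1/\varepsilon$, and otherwise the term with $2^j\le|y|<2^{j+1}$. Consequently,

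$$\Big|p-\frac{rw}y\Big|\le p(1-w)+|yp-r|\frac w{|y|}\le Cn\varepsilon S .$$

The curves $rw/y\pm Cn\varepsilon S$ are integrable, enclose $p$, and have degree at most $2n+O(\sqrt n)$. The area between them is $O(n^{3/2}\varepsilon)$.

*Case 2: $\rho>n^{3/4}$.* Now let $p$ be the standardized density and $\hat p$ its characteristic function. Put $T=n^{1/3}$, so that $T^2\le\rho$. Since $|\cosh t-i\lambda\sinh t|^2\ge1+(1+\lambda^2)t^2$,

$$|\hat p(t)|\le(1+t^2/\rho)^{-\rho/2}\le(1+t^2/T^2)^{-T^2/2}.$$

In the inversion integral, keep only $|t|\le T$, and replace $e^{-ity}$ by its first $n$ Taylor terms. This produces a real polynomial $P$ of degree less than $n$. With $u=e^2Ty/n$,

$$|p(y)-P(y)|\le T2^{-T^2/2}+Te^{-n}|u|^n .$$

For $n\ge2$, both $1/(1+u^{2n})$ and $|u|^n/(1+u^{2n})$ are at most $2/(1+u^2)$. Apply Lemma N1 separately for $|u|\le1/2$ and $|u|>1/2$. We find

$$\Big|p-\frac P{1+u^{2n}}\Big|\le p\min(1,u^{2n})+\frac{|p-P|}{1+u^{2n}}\le\frac{C\exp(-cn^{2/3})}{1+u^2}.$$

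Hence $\Delta_{n+1}\le Cn^{2/3}\exp(-cn^{2/3})$. Since $\Delta_n$ is non-increasing in $n$, the two cases prove the upper bound.

*Proof of (3).* Let ε exceed the left-hand side of (3), and put $L=\pi\sqrt{2n}$. For ρ = 1, we have $\varphi(t/\lambda)\to1/(1-it)$ uniformly on bounded sets as λ → ∞. By Lemma K2, $1/(s+t+i)$ is therefore within ε of a kernel of rank at most $n$ for $0\le s,t\le(e^L-1)/2$.

Apply Lemma K4 with $x=s+i/2$ and $y=-t-i/2$. Then set $t=s$ and $\xi=2s+1$. Since $|s+s'+i|\le s+s'+1$ for $s,s'\ge0$, we obtain positive numbers $\xi_1,\ldots,\xi_{2n}$ such that

$$\frac1\xi\prod_{j=1}^{2n}\frac{|\xi-\xi_j|}{\xi+\xi_j}\le(n+1)^2\varepsilon\qquad(1\le\xi\le e^L).$$

Take logarithms and average with respect to $d\xi/(L\xi)$. Each factor of the product is at most one, and

$$\int_0^\infty\log\frac{|\xi-\xi_j|}{\xi+\xi_j}\,\frac{d\xi}\xi=-\frac{\pi^2}2 .$$

Thus $\log((n+1)^2\varepsilon)\ge-L/2-n\pi^2/L=-L$. This proves (3), and with it the matching lower bound.

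*The range ρ < 1.* By Stirling's formula, $\lambda f_{\rho,\lambda}(\lambda y)\to y^{\rho-1}e^{-y}/\Gamma(\rho)$ for $y>0$ as λ → ∞. Suppose that, along a sequence $\lambda_j\to\infty$, these densities have dominating curves $P_j/Q_j\in\mathcal R_n$ of bounded area.

Normalize the coefficient vector of $Q_j$ to have length one. Then $\int_0^1|P_j|$ is bounded, so along a subsequence $P_j\to P$ and $Q_j\to Q\ne0$. By Fatou's lemma, $P/Q$ is integrable. Being rational, it is then bounded near 0. But it dominates $y^{\rho-1}e^{-y}/\Gamma(\rho)$ on $(0,\infty)$, a contradiction. ∎

### Proof of Theorem 3

Write $g_\rho(u)=(1-\omega u)^{-\rho}$ and $m=m(\lambda)$.

*Upper bound.* With $u=e^{-2s}$ and $v=e^{-2t}$, formula (4) shows that $\varphi(s+t)$ is a constant times $e^{-\rho(s+t)}g_\rho(uv)$. The last factor is analytic in $u$ off the ray $\bar\omega[1,\infty)$. It is bounded on compact sets, uniformly in $v\in[0,1]$. Lemma K3 gives $\limsup s_n(\varphi)^{1/n}\le e^{-m}$. Use this with ρ + 2 in place of ρ, and apply Lemma K1 and (1).

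*Lower bound.* Suppose that $d_n<e^{-an}$ infinitely often, where $a>0$. We must show that $a\le m$. Call an exponent ν > 0 *good* if, for every $0<a'<a$ and infinitely many $n$,

$$|g_\nu(u)-k(u)|\le e^{-a'n}u^{-\nu/2}\qquad(0<u\le1)$$

for some exponential polynomial $k$ in $\log u$ of order at most $n$. Constant factors in the error and bounded increases of the order do not affect this property. By Lemma K2 and (4), ρ is good.

If ν is good, so is ν + 1. Indeed, $g_{\nu+1}=g_\nu+ug_\nu'/\nu$, and every derivative of $g_\nu$ with respect to $\log u$ is bounded on $(0,1]$. For each fixed $j$ there is thus a difference formula

$$ug_\nu'(u)=\tau^{-1}\sum_{\ell=0}^j\alpha_\ell\, g_\nu(ue^{-\ell\tau})+O(\tau^j),$$

valid uniformly in $u$. Replace $g_\nu$ by $k$ here and in the formula for $g_{\nu+1}$. The order does not increase, because all dilates of $k$ solve the same differential equation. With $\tau=e^{-a'n/(j+1)}$, the error is at most $Ce^{-a'nj/(j+1)}u^{-\nu/2}$. Since $j$ is arbitrary, ν + 1 is good.

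If ν ≥ 2 is good, so is ν − 1. Here we use

$$g_{\nu-1}(u)=g_{\nu-1}(1)-(\nu-1)\omega\int_u^1g_\nu(v)\,dv,\qquad\int_u^1v^{-\nu/2}dv\le2u^{-(\nu-1)/2}.$$

Integration raises the order by at most one.

It follows that some $\nu\in[1,2)$ is good. Let $B$ be beta$(1,\nu-1)$, with $B=1$ if ν = 1. Comparing power series shows that $\mathbf Eg_\nu(Bu)=g_1(u)$. Moreover, $\mathbf EB^{-\nu/2}<\infty$. Choosing a basis among the dilates of $k$, we can write $k(uv)=\sum_\ell\beta_\ell(v)k(v_\ell u)$ with at most $n$ terms and $0<v_\ell\le1$. So $\mathbf Ek(Buv)$ is a well-defined kernel of rank at most $n$. For fixed $0<\eta<1$, it is within $Ce^{-a'n}$ of $1/(1-\omega uv)$ on $[\eta,1]^2$.

Put $x=u$ and $y=\bar\omega/v$, so that $1/(1-\omega uv)=y/(y-x)$. Apply Lemma K4 to $E=[\eta,1]$ and $F=\bar\omega[1,1/\eta]$, and take $R(z)=\prod_j(z-x_j)/(z-y_j)$. This shows that $Z_n\le Cn^2e^{-a'n}$ infinitely often. By (B), $a'$ is at most the modulus of the ring between $E$ and $F$. That modulus tends to $m$ as η ↓ 0, by continuity of the modulus. Hence $a\le m$.

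*The value $m(0)$.* The map $z\mapsto(1+z)/(1-z)$ preserves the upper half-plane and permutes $-1,0,1,\infty$ cyclically. With these vertices, the half-plane is conformally a square. The ring consists of two such squares, glued into a cylinder of height 1 and circumference 2. Its modulus is π. ∎

### Proof of Theorem 4

Constants may depend on ρ and λ. Put $f=f_{\rho,\lambda}$, $\rho_j=\rho+2j$ and $T=\rho+2n+1$. The series for the trigamma function gives

$$q(z):=(\log f)''(z)=\sum_{j\ge0}\big((z-i\rho_j)^{-2}+(z+i\rho_j)^{-2}\big).$$

Both $q$ and $q'$ are bounded on ℝ. Write $(\log h)''=r=P/Q$ in lowest terms, with $\max_{[-T,T]}|Q|=1$.

*Step 1.* Let $0<\eta\le1$, and suppose that $A=\{x\in[-T,T]:|q-r|\le\eta\}$ has measure at least $T$. We show that $\eta\ge e^{-Cn}$.

On $A$ we have $|P|\le C$. The inequalities of Remez and Bernstein give $|P|,|Q|\le e^{Cn}$ on $|z|\le3T$. The function

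$$\Phi(z)=(qQ-P)(z)\prod_{\rho_j\le4T}\Big(\frac{z^2+\rho_j^2}{T^2}\Big)^2$$

is analytic on that disc. The product has O(n) bounded factors, so $|\Phi|\le e^{Cn}$ on the disc and $|\Phi|\le\eta e^{Cn}$ on $A$.

The Green potential, in this disc, of the uniform distribution on $A$ is at most $C$ everywhere and at least $c$ on $|z|\le T$. So the harmonic measure of $A$ is bounded below on $|z|\le T$. By the two-constants theorem, $|\Phi|\le\eta^ce^{Cn}$ there.

For $0\le j\le n$,

$$|\Phi(i\rho_j)|=|Q(i\rho_j)|\Big(\frac{2\rho_j}{T^2}\Big)^2\prod_{\ell\ne j,\ \rho_\ell\le4T}\Big(\frac{\rho_\ell^2-\rho_j^2}{T^2}\Big)^2\ge e^{-Cn}|Q(i\rho_j)|.$$

Here we used $|\rho_\ell^2-\rho_j^2|\ge4(\ell-j)^2$ and $j!(N-j)!\ge(N/2e)^N$, where the largest index $N$ in the product is of order $T$. Lagrange interpolation at these $n+1$ points, with the same factorial bound, gives

$$1=\max_{[-T,T]}|Q|\le e^{Cn}\max_{j\le n}|Q(i\rho_j)|\le\eta^ce^{Cn}.$$

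*Step 2.* Fix $\eta=e^{-C_1n}$, with $C_1$ so large that $A$ has measure less than $T$. Cut $[-T,T]$ into equal intervals, of length of order η, on each of which $q$ varies by at most η/4. On at least half of one such interval $I$, we have $|q-r|>\eta$.

Let $q_0$ be a value of $q$ on $I$. The set $\{x\in I:|r-q_0|>3\eta/4\}$ contains these points and consists of at most $2n+1$ intervals. One of them has length $\ell\ge c\eta/n$. On it, $w=\log(h/f)$ satisfies $|w''|>\eta/2$.

Taking second differences with step ℓ/3 shows that $|w|\ge\eta\ell^2/72$ on at least a third of this interval. By Stirling's formula, $f\ge e^{-Cn}$ on $[-T,T]$. Since $|h-f|\ge f\min(1,|w|)/2$, the theorem follows. ∎

## References

Adamjan, V. M., Arov, D. Z. and Krein, M. G. (1971) Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem. *Math. USSR Sbornik*, 15, 31–73.

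Baratchart, L., Stahl, H. and Yattselev, M. (2024) n-th root optimal rational approximants to functions with polar singular set. arXiv:2405.16308.

Beckermann, B. and Townsend, A. (2017) On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 38, 1227–1248.

Devroye, L. (1993) On random variate generation for the generalized hyperbolic secant distributions. *Statistics and Computing*, 3, 125–134.

Devroye, L. (2026) The acceptance-complement method revisited. arXiv:2607.21275.

Devroye, L. and Hill, J. R. (2025) Simulating random variates from the Pearson IV and betaized Meixner-Morris distributions. arXiv:2505.15930.

Erokhin, V. D. (1968) Best linear approximations of functions analytically continuable from a given continuum into a given region. *Russian Math. Surveys*, 23(1), 93–135.

Glover, K., Curtain, R. F. and Partington, J. R. (1988) Realisation and approximation of linear infinite-dimensional systems with error bounds. *SIAM J. Control Optim.*, 26, 863–898.

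Gonchar, A. A. (1969) Zolotarev problems connected with rational functions. *Math. USSR Sbornik*, 7, 623–635.

Gonchar, A. A. and Rakhmanov, E. A. (1989) Equilibrium distributions and degree of rational approximation of analytic functions. *Math. USSR Sbornik*, 62, 305–348.

Goreinov, S. A. and Tyrtyshnikov, E. E. (2001) The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.*, 280, 47–51.

Greaves, D. (2026) Extended one-liners for the gamma, Poisson, and binomial distributions. arXiv:2609.11539.

Harkness, W. L. and Harkness, M. L. (1968) Generalized hyperbolic secant distributions. *J. Amer. Statist. Assoc.*, 63, 329–337.

Lanczos, C. (1964) A precision approximation of the gamma function. *SIAM J. Numer. Anal.*, 1, 86–96.

Magnus, A. P. (1994) Asymptotics and super asymptotics for best rational approximation error norms to the exponential function (the '1/9' problem) by the Carathéodory–Fejér method. In *Nonlinear Numerical Methods and Rational Approximation II*, Kluwer, 173–185.

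Morris, C. N. (1982) Natural exponential families with quadratic variance functions. *Ann. Statist.*, 10, 65–80.

Newman, D. J. (1964) Rational approximation to |x|. *Michigan Math. J.*, 11, 11–14.

Peller, V. V. (2003) *Hankel Operators and Their Applications*. Springer, New York.

Spouge, J. L. (1994) Computation of the gamma, digamma, and trigamma functions. *SIAM J. Numer. Anal.*, 31, 931–944.

Stahl, H. (1993) Best uniform rational approximation of $x^\alpha$ on [0,1]. *Bull. Amer. Math. Soc.*, 28, 116–122.

Trefethen, L. N., Nakatsukasa, Y. and Weideman, J. A. C. (2021) Exponential node clustering at singularities for rational approximation, quadrature, and PDEs. *Numer. Math.*, 147, 227–254.

Wilks, S. S. (1932) Certain generalizations in the analysis of variance. *Biometrika*, 24, 471–494.
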